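# An elementary proof of the oracle property for case-cohort studies under a moment bound on the relative risk

Claude

*Autonomous unpublished manuscript*

## Summary

In case-cohort studies with many covariates, variables can be selected by adding the smoothly clipped absolute deviation penalty to a weighted partial likelihood. We give a short, self-contained proof of the consistency and oracle theorems of Ni, Cai & Zeng (2016) for this procedure. It uses second and fourth moments of independent sums and no weak convergence of processes. We assume their regularity conditions, with bounds uniform in the sample size $n$, and that $d_n^3\kappa_n^4/n\to0$, where $d_n$ is the dimension and $\kappa_n$ is an integrated second moment of the relative risk. For time-independent covariates their conditions make $\kappa_n$ bounded, so their oracle theorem follows in full, with $d_n^5/n\to0$ relaxed to $d_n^3/n\to0$. The same holds for time-dependent covariates if the relative risk has bounded variance or an envelope with bounded mean. A counterexample shows that some such assumption is then necessary.

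*Some key words*: Case-cohort design; Diverging number of parameters; Mean-square expansion; Oracle property; Proportional hazards model; Variable selection.

## 1. Introduction

The case-cohort design of Prentice (1986) saves on covariate measurement by confining it to a random subcohort and to the cases, the subjects who are observed to fail. Under the model of Cox (1972), Kalbfleisch & Lawless (1988) and Borgan et al. (2000) estimated the risk sets by weighting the sampled noncases. The weights are dependent across subjects, and they are not predictable because they involve eventual case status. For a fixed number of covariates, Self & Prentice (1988) treated the original estimator by combining martingale and finite-population limit theorems. Kulich & Lin (2004), Breslow & Wellner (2007) and Nan & Wellner (2013) treated weighted estimators by empirical process methods.

Fan & Li (2001, 2002) proved the oracle property of the smoothly clipped absolute deviation penalty in parametric and proportional hazards models, and Fan & Peng (2004) let the dimension of a parametric model diverge. Ni et al. (2016) carried this theory over to case-cohort studies. Theirs is the only proof of that result known to us. It rests on seven lemmas, six of them proved in a supplement, which include a functional central limit theorem for sampling without replacement and weak convergence of the estimated weights and of three risk-set processes. Third-order expansions then give the theorems. More recent theory does not replace these steps. Xia et al. (2021) use the martingale structure of a fully observed cohort, Gauss & Nagler (2026) consider estimating functions that are sums of terms for single observations, and the deterministic inequalities of Kuchibhotla (2018) take the behaviour of the score and Hessian as input.

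In this paper we shorten the argument in three ways. First, we hold the subcohort labels fixed, so that the subjects are independent and no finite-population theory is needed. Second, we evaluate risk-set averages only at failure times. Once the failing subject is removed, such an average is a sum of independent terms evaluated at an independent time, so pointwise moments replace uniform convergence. Third, a single expansion of a weighted mean serves for the score, the Hessian and the information matrix. The expansion holds in mean square, which justifies standardizing by the exact variance of the score without computing it. The only limit theorem we use is Lyapunov's.

Our hypotheses include a moment bound on the relative risk that is not in the printed statement of Ni et al. (2016). It follows from their conditions when the covariates do not depend on time. When they do, we show that the printed statement can fail without it.

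Several ingredients are borrowed. That a random subsample of an independent sample is again an independent sample is a standard observation. Approximating the Cox score by an independent sum goes back to Lin & Wei (1989), and centring within the noncases at risk appears in Kulich & Lin (2004). The orthogonality used in Lemma A1 is that of Hoeffding (1948). The comparison of Hessians at nearby parameters is due to Hjort & Pollard (1993) and Huang et al. (2013, Lemma 3.2), and the latter also use truncation in studying the Hessian. The concluding arguments follow the pattern of Fan & Li (2001). We prove each of these steps in the form needed.

## 2. The model and the pseudo-partial likelihood

For each $n$, the cohort consists of $n$ independent and identically distributed subjects, whose follow-up stops at time $\tau$. Subject $i$ has observed time $X_i\leqslant\tau$, failure indicator $\Delta_i$ and a predictable covariate process $Z_i(t)$ of dimension $d_n$. Put $N_i(t)=\Delta_i1(X_i\leqslant t)$ and $Y_i(t)=1(X_i\geqslant t)$. Under proportional hazards and conditionally independent censoring, the processes

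$$M_i(t)=N_i(t)-\int_0^tY_i(s)\exp\{\beta_{n0}^{\rm T}Z_i(s)\}\lambda_0(s)\,{\rm d}s$$

are orthogonal martingales, each with predictable variation equal to the integral shown (Andersen & Gill, 1982). The first $k_n$ components of $\beta_{n0}$ are nonzero and the rest vanish; subscripts I and II refer to these two blocks. Integrals without limits are over $[0,\tau]$.

A subcohort of size $n\alpha$ is drawn by simple random sampling without replacement, independently of the data, and $\xi_i$ indicates membership. The fraction $\alpha\in(0,1]$ is fixed, or at least bounded away from zero. Let $y_i(t)=(1-\Delta_i)Y_i(t)$ indicate a noncase at risk. With $0/0=0$, the weights are

$$\rho_i(t)=\Delta_i+(1-\Delta_i)\xi_i/\hat\alpha(t),\qquad \hat\alpha(t)=\sum_i\xi_iy_i(t)\Big/\sum_iy_i(t),$$

and they are needed only for subjects at risk. The log pseudo-partial likelihood is

$$\tilde\ell_n(\beta)=\sum_i\int\Big[\beta^{\rm T}Z_i(t)-\log\sum_j\rho_j(t)Y_j(t)\exp\{\beta^{\rm T}Z_j(t)\}\Big]{\rm d}N_i(t).$$

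## 3. Variable selection by penalization

### 3·1. *The penalized criterion*

The estimator is a local maximizer of

$$\tilde Q_n(\beta)=\tilde\ell_n(\beta)-n\sum_{j=1}^{d_n}P_{\lambda_{nj}}(|\beta_j|),$$

where $P_\lambda$ is the smoothly clipped absolute deviation penalty. For a fixed $a>2$, it is given by $P_\lambda(0)=0$ and $P'_\lambda(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$ for $\theta>0$. Thus $P_\lambda$ has slope $\lambda$ on $(0,\lambda]$ and equals $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$.

### 3·2. *Regularity conditions*

Let $s_n^{(l)}(\beta,t)=E[Y_1(t)Z_1(t)^{\otimes l}\exp\{\beta^{\rm T}Z_1(t)\}]$ for $l=0,1,2$. Write $\tilde V_n(\beta,t)$ for the covariance matrix of $Z_1(t),\ldots,Z_n(t)$ under probabilities proportional to $\rho_i(t)Y_i(t)\exp\{\beta^{\rm T}Z_i(t)\}$, and $V_n(\beta,t)$ for the same matrix with every $\rho_i=1$. Define

$$I_n=E\Big\{n^{-1}\sum_i\int V_n(\beta_{n0},t)\,{\rm d}N_i(t)\Big\},\qquad \Gamma_n={\rm var}\{n^{-1/2}\tilde\ell_n'(\beta_{n0})\}.$$

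Replacing $N_i$ by its compensator gives the formula for $I_n$ used by Ni et al. (2016). Their conditions are as follows, with all bounds understood to be uniform in $n$.

*Condition* 1. The integral $\int\lambda_0(t)\,{\rm d}t$ is finite, and $E\{Y_1(\tau)\}$ is bounded away from zero.

*Condition* 2. Almost surely, $|Z_{ij}(0)|+\int|{\rm d}Z_{ij}(t)|<C_1$ for all $i$ and $j$.

*Condition* 3. For $\beta$ in a neighbourhood of $\beta_{n0}$ and $t\in[0,\tau]$, the $s_n^{(l)}$ are bounded and continuous, $s_n^{(0)}$ is bounded away from zero, and its first two derivatives in $\beta$ are $s_n^{(1)}$ and $s_n^{(2)}$.

*Condition* 4. The eigenvalues of $I_n$ lie in $(C_2,C_3)$ and those of $\Gamma_n$ lie in $(C_4,C_5)$, for positive constants $C_2,\ldots,C_5$.

*Condition* 5. As $n\to\infty$, $\min_{j\leqslant k_n}|\beta_{n0j}|/\lambda_{nj}\to\infty$.

*Condition* 6. For every $j$, $\liminf_n\liminf_{\theta\to0+}P'_{\lambda_{nj}}(\theta)/\lambda_{nj}>0$.

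Condition 6 is automatic for this penalty. Ni et al. (2016) explain Condition 3 as an integrability requirement on the relative risk, and their Lemma A2 assumes finite variances. To quantify the integrability needed, put

$$w_i(t)=\frac{Y_i(t)\exp\{\beta_{n0}^{\rm T}Z_i(t)\}}{s_n^{(0)}(\beta_{n0},t)},\qquad {\rm d}\mu(t)=s_n^{(0)}(\beta_{n0},t)\lambda_0(t)\,{\rm d}t,\qquad \kappa_n=1+\int E(w_1^2)\,{\rm d}\mu .$$

Then $E(w_i)=1$ and ${\rm d}M_i={\rm d}N_i-w_i\,{\rm d}\mu$. Hence $\mu$ is the mean measure of $N_i$ and has mass at most one. Since also $\kappa_n-1=E\int w_1\,{\rm d}N_1$,

$$\kappa_n\leqslant1+\min\big[\sup_tE\{w_1(t)^2\},\ E\{\sup_tw_1(t)\}\big].\tag{1}$$

### 3·3. *Asymptotic properties*

Let $I_{n11}$ and $\Gamma_{n11}$ be the leading $k_n\times k_n$ blocks of $I_n$ and $\Gamma_n$. For $j\leqslant k_n$, let $B_n$ have components $P'_{\lambda_{nj}}(|\beta_{n0j}|)\,{\rm sgn}(\beta_{n0j})$ and let the diagonal matrix $\Sigma_n$ have entries $P''_{\lambda_{nj}}(|\beta_{n0j}|)$. Write $a_n$ and $b_n$ for their largest absolute entries. All four quantities vanish for large $n$ under Condition 5; we retain them to match the original statement. Proofs are in the Appendix.

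**Theorem 1.** *Suppose that Conditions 1–5 hold and $d_n^3\kappa_n^4/n\to0$. Then, with probability tending to one, $\tilde Q_n$ has a local maximizer $\hat\beta_n$, which can be chosen so that $\|\hat\beta_n-\beta_{n0}\|=O_{\rm p}\{(d_n/n)^{1/2}\}$.*

**Theorem 2.** *Suppose in addition that $(n/d_n)^{1/2}\min_j\lambda_{nj}\to\infty$. Then every $(n/d_n)^{1/2}$-consistent local maximizer satisfies ${\rm pr}(\hat\beta_{n,\rm II}=0)\to1$ and, for any nonrandom unit vectors $u_n$ of dimension $k_n$,*

$$n^{1/2}u_n^{\rm T}\Gamma_{n11}^{-1/2}(I_{n11}+\Sigma_n)\{\hat\beta_{n,\rm I}-\beta_{n0,\rm I}+(I_{n11}+\Sigma_n)^{-1}B_n\}\to N(0,1)\tag{2}$$

*in distribution.*

Ni et al. (2016) assume $d_n^4/n\to0$ in their first theorem. In their second they assume

$$d_n^5/n\to0,\quad \lambda_{nj}\to0,\quad (n/d_n)^{1/2}\lambda_{nj}\to\infty,\quad a_n=O(n^{-1/2}),\quad b_n\to0,\tag{3}$$

where we read the limits as uniform in $j$.

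**Corollary 1.** *Suppose that Conditions 1–6 hold. Suppose also that the covariates do not depend on time, or that the process $Y_1(t)\exp\{\beta_{n0}^{\rm T}Z_1(t)\}$ has uniformly bounded variance, or that its supremum over $t$ has bounded mean. Then the conclusion of Theorem 1 holds if $d_n^4/n\to0$, and that of Theorem 2 holds under (3). In both cases the dimension restriction can be relaxed to $d_n^3/n\to0$.*

Indeed, (1) and Condition 3 bound $\kappa_n$ in the second and third cases. The first case is contained in the third, because the supremum is then attained at $t=0$ and has mean $s_n^{(0)}(\beta_{n0},0)$.

For time-dependent covariates, Conditions 1–6 alone are not enough.

**Proposition 1.** *There is a sequence of models with time-dependent covariates, satisfying Conditions 1–6 and (3), in which $(n/d_n)^{1/2}$-consistent local maximizers exist but (2) fails for all of them for a suitable choice of $u_n$.*

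## 4. Discussion

The proofs use Condition 2 only through the bound $|Z_{ij}(t)|\leqslant C_1$, and Condition 3 only to bound $\kappa_n$. The truncation in the Appendix is there to cover unbounded relative risks. If $\beta_{n0}^{\rm T}Z_i(t)$ is uniformly bounded, it is inactive for large $n$ and Lemma A2 can be omitted. We do not claim that the rate $d_n^3\kappa_n^4/n\to0$ is sharp.

The proof of Theorem 2 also covers penalties for which $B_n$ and $\Sigma_n$ do not vanish. It suffices that, for some $c>0$ and every $K$, the slope of the $j$th penalty eventually exceed $c\lambda_{nj}$ on $(0,K(d_n/n)^{1/2}]$ for all $j>k_n$, and that its second derivative vary by $o(d_n^{-1/2})$ within $K(d_n/n)^{1/2}$ of $|\beta_{n0j}|$, uniformly in $j\leqslant k_n$. The first block of the left-hand side of (A5) is then $n^{1/2}\{B_n+\Sigma_n(\hat\beta_{n,\rm I}-\beta_{n0,\rm I})\}+o_{\rm p}(1)$, which gives (2).

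Like the original theorems, ours concern local maximizers and nonrandom tuning parameters, and they give no information about coefficients too small to satisfy Condition 5.

## Appendix

### *Proofs of the theorems*

We drop the subscript $n$ and usually the argument $t$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on $n$, $t$ or any index. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^2}$ for root mean square, and a bar for an average over subjects, as in $\overline{\rho w}=n^{-1}\sum_i\rho_iw_i$. The measure $\hat\mu=n^{-1}\sum_iN_i$ has mass at most one.

Relabelling the subjects leaves $\tilde\ell$ unchanged, so its conditional law is the same for every subcohort. In the lemmas we may therefore take the $\xi_i$ to be constants with sum $n\alpha$.

We may assume $\kappa\leqslant n$. Put $\epsilon=(\kappa/n)^{2/3}$ and $m=\kappa/\epsilon$, so that

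$$1\leqslant m\leqslant n,\qquad m\kappa/n^2=\epsilon^2,\qquad 1/n\leqslant\epsilon\leqslant(\kappa/n)^{1/2}.$$

Let $J_i=1(w_i>m)$ and $v_i=(1-J_i)w_i$. We call $\bar f$ a *centred average* if each process $f_i$ depends only on subject $i$, has mean zero at every $t$, and satisfies $|f_i|\lesssim1+v_i$. The $f_i$ need not be predictable or identically distributed. We call a process $R$ *negligible* if $\|\int|R|\,{\rm d}\hat\mu\|_{L^2}\lesssim\epsilon$.

**Lemma A1.** *If $\bar f$ is a centred average, then $\bar f^{\,2}$ is negligible,*

$$E\int\bar f^{\,2}\,{\rm d}\hat\mu\lesssim\kappa/n,\qquad \Big\|\int\bar f\,{\rm d}(\hat\mu-\mu)\Big\|_{L^2}\lesssim\epsilon .$$

*Proof.* Let $\sigma^2(t)=E\{(1+v_i)^2\}$. Then $\sigma^2\lesssim m$ and $\int\sigma^2{\rm d}\mu\lesssim\kappa$. Also

$$E\int f_i^2\,{\rm d}N_i\lesssim E\int(1+v_i)^2w_i\,{\rm d}\mu\lesssim m\kappa .$$

The process $\bar f-f_i/n$ is independent of $N_i$. At each $t$ it is a sum of independent centred terms, with second moment $\lesssim\sigma^2/n$ and fourth moment $\lesssim m^2\sigma^2/n^3+\sigma^4/n^2\lesssim m\sigma^2/n^2$. Integrate these bounds against $\mu$ and restore the term $f_i/n$, which is bounded. This gives

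$$E\int\bar f^{\,2}\,{\rm d}N_i\lesssim\kappa/n,\qquad E\int\bar f^{\,4}\,{\rm d}N_i\lesssim m\kappa/n^2=\epsilon^2 .$$

Averaging over $i$ and applying the Cauchy–Schwarz inequality proves the first two assertions.

The remaining integral is $n^{-2}\sum_{i,j}D_{ij}$, where $D_{ij}=\int f_j({\rm d}N_i-{\rm d}\mu)$. If $i\ne j$, then $D_{ij}$ has mean zero given either subject, so two such terms are uncorrelated unless they involve the same pair of subjects. Moreover $E(D_{ij}^2)\lesssim\kappa$ for $i\neq j$, and $E(D_{ii}^2)\lesssim m\kappa$. The off-diagonal and diagonal parts thus have mean squares $\lesssim\kappa/n^2$ and $\lesssim m\kappa/n^2=\epsilon^2$. □

**Lemma A2.** *The processes $q=E(J_1w_1)$ and $\pi=\overline{Jw}/\bar w$ are negligible.*

*Proof.* Put $p=\int q\,{\rm d}\mu$. Both $\int q\,{\rm d}\hat\mu$ and $n^{-1}\sum_i\int J_i\,{\rm d}N_i$ are averages of independent variables in $[0,1]$ with mean $p$, so their $L^2$ norms are at most $p+(p/n)^{1/2}$. Because $\sum_i(J_i-\pi)w_i=0$, the second average differs from $\int\pi\,{\rm d}\hat\mu$ by $n^{-1}\sum_i\int(J_i-\pi)\,{\rm d}M_i$. This martingale integral has mean square

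$$n^{-2}E\int\sum_i(J_i-\pi)^2w_i\,{\rm d}\mu\leqslant n^{-2}E\int\sum_iJ_iw_i\,{\rm d}\mu=p/n .$$

Hence $\|\int\pi\,{\rm d}\hat\mu\|_{L^2}\leqslant p+2(p/n)^{1/2}$. Finally, $p\leqslant\kappa/m=\epsilon$ and $1/n\leqslant\epsilon$. □

**Lemma A3.** *Let $g_i=g\{t,Z_i(t)\}$ satisfy $|g_i|\lesssim1$ and $E(w_ig_i)=0$, and put $r[g]=\overline{\rho wg}/\overline{\rho w}$. Then $r[g]-\bar f$ is negligible for some centred average $\bar f$. Consequently $\|\int|r[g]|\,{\rm d}\hat\mu\|_{L^2}\lesssim(\kappa/n)^{1/2}$.*

*Proof.* Let $\Omega$ be the event that $\overline{\xi y}(\tau)$ is at least half its mean $\alpha E\{Y_1(\tau)\}$. An average of $n$ independent variables in $[0,1]$ falls $s$ below its mean with probability at most $\exp(-2ns^2)$ (Hoeffding, 1963), so $\Omega$ fails with exponentially small probability. As $|r[g]|\lesssim1$ and any centred average is $\lesssim n$ in absolute value, we may work on $\Omega$. There $\hat\alpha\geqslant\overline{\xi y}\gtrsim1$ and $\rho_i\lesssim1$ for all $t$, because $y_i$ is nonincreasing.

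Let $h_i$ be either $v_i$ or $v_ig_i$, and put $h_i^\circ=y_i\{h_i-E(h_i\mid y_i=1)\}$. The conditional mean is bounded, since $E|h_i|\lesssim1$ and $E(y_i)\gtrsim1$. We have $\rho_ih_i=h_i+(\xi_i/\hat\alpha-1)y_ih_i$ and $\sum_i(\xi_i/\hat\alpha-1)y_i=0$. Therefore

$$\overline{\rho h}-E(h_1)=\bar f+(\hat\alpha^{-1}-\alpha^{-1})\,\overline{\xi h^\circ},\qquad f_i=h_i-E(h_i)+(\xi_i/\alpha-1)h_i^\circ .\tag{A1}$$

Both $\bar f$ and $\overline{\xi h^\circ}$ are centred averages, and so is the numerator of the bounded factor

$$\hat\alpha^{-1}-\alpha^{-1}=n^{-1}\sum_i(1-\xi_i/\alpha)\{y_i-E(y_i)\}\big/\,\overline{\xi y}.$$

The product in (A1) and its square are thus bounded by constant multiples of a sum of two squared centred averages, and are negligible by Lemma A1.

Put $A_0=\overline{\rho v}$ and $A_1=\overline{\rho vg}$, and from now on let $\bar f$ correspond to $h_i=v_ig_i$. Since $E(v_i)=1-q$ and $|E(v_ig_i)|\lesssim q\leqslant1$, Lemmas A1 and A2 show that $A_1-\bar f$, $A_1^2$, $(A_0-1)^2$ and $(\bar v-1)^2$ are negligible. It therefore suffices to check that

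$$|r[g]-A_1|\lesssim A_1^2+(A_0-1)^2+(\bar v-1)^2+\pi .\tag{A2}$$

If $A_0<1/2$ or $\bar v>2$, the right-hand side exceeds $A_1^2+1/4$, and (A2) holds because $r[g]$ is bounded. Otherwise $|A_1/A_0-A_1|\leqslant A_1^2+(A_0-1)^2$. Furthermore, $A_1/A_0$ is the weighted mean $r[g]$ with the subjects having $J_i=1$ removed, so

$$|r[g]-A_1/A_0|\lesssim\overline{\rho Jw}\big/(\overline{\rho Jw}+A_0)\lesssim\pi,$$

where we used $\rho_i\lesssim1$ and $A_0\geqslant\bar v/4$. This proves (A2). The last assertion follows from the bound on $E\int\bar f^{\,2}{\rm d}\hat\mu$ in Lemma A1. □

**Lemma A4.** *Put $U=n^{-1/2}\tilde\ell'(\beta_0)$ and $H(\beta)=-\tilde\ell''(\beta)/n$. Under Conditions 1–4, if $d^3\kappa^4/n\to0$, then:*

(i) *$\|U\|=O_{\rm p}(d^{1/2})$, and $x^{\rm T}U\to N(0,1)$ in distribution for any nonrandom vectors $x$ with $x^{\rm T}\Gamma x=1$;*

(ii) *for every $K$, $\|H(\beta)-I\|=o_{\rm p}(d^{-1/2})$ uniformly over $\|\beta-\beta_0\|\leqslant K(d/n)^{1/2}$.*

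*Proof.* (i) Let $z_i=Z_i-E(w_iZ_i)$, whose coordinates satisfy the hypotheses of Lemma A3. Then

$$U=n^{-1/2}\sum_i\int z_i\,{\rm d}N_i-n^{1/2}\int r[z]\,{\rm d}\hat\mu .$$

In each coordinate, replace $r[z]$ by $\bar f$ using Lemma A3, and then $\hat\mu$ by $\mu$ using Lemma A1. The vectors $\psi_i=\int z_i\,{\rm d}N_i-\int f_i\,{\rm d}\mu$ are independent with mean zero, and

$$E\Big\|U-n^{-1/2}\sum_i\psi_i\Big\|^2\lesssim dn\epsilon^2=(d^3\kappa^4/n)^{1/3}\to0 .\tag{A3}$$

In particular $\|E(U)\|\to0$, so $E\|U\|^2={\rm tr}(\Gamma)+o(1)\lesssim d$.

Condition 4 gives $\|x\|\lesssim1$, so by (A3) the variance of $n^{-1/2}\sum_ix^{\rm T}\psi_i$ tends to one. With $\Lambda_i(t)=\int_0^tw_i\,{\rm d}\mu$, we have $|x^{\rm T}\psi_i|\lesssim d^{1/2}\{1+\Lambda_i(\tau)\}$. For integers $l\geqslant1$,

$$E\{\Lambda_i(\tau)^l\}=lE\int\Lambda_i^{l-1}\,{\rm d}N_i\leqslant lE\{\Lambda_i(\tau)^{l-1}\},$$

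so $E\{\Lambda_i(\tau)^3\}\leqslant6$. Hence $n^{-3/2}\sum_iE|x^{\rm T}\psi_i|^3\lesssim(d^3/n)^{1/2}\to0$, and Lyapunov's theorem applies.

(ii) We have $H(\beta)=\int\tilde V(\beta,t)\,{\rm d}\hat\mu$. The matrix $G=E(w_iz_iz_i^{\rm T})$ is nonrandom with bounded entries, and

$$\tilde V(\beta_0,t)-G=r[zz^{\rm T}-G]-r[z]\,r[z]^{\rm T}.$$

Apply the last assertion of Lemma A3 to each entry, recalling that the coordinates of $r[z]$ are bounded. Each entry of $\int G\,{\rm d}(\hat\mu-\mu)$ has mean square $\lesssim1/n$. Summing over the $d^2$ entries gives

$$E\Big\|H(\beta_0)-\int G\,{\rm d}\mu\Big\|^2\lesssim d^2\kappa/n=o(1/d).\tag{A4}$$

This also holds for $\alpha=1$, when $E\{H(\beta_0)\}=I$. Thus $\|I-\int G\,{\rm d}\mu\|=o(d^{-1/2})$, and (ii) holds at $\beta_0$.

Moving from $\beta_0$ to $\beta$ multiplies each probability defining $\tilde V$ by a factor between $e^{-\eta}$ and $e^{\eta}$, where $\eta=2C_1Kdn^{-1/2}$. A variance is a minimum of weighted sums of squares, so $e^{-\eta}H(\beta_0)\leqslant H(\beta)\leqslant e^{\eta}H(\beta_0)$ as quadratic forms. Hence $\|H(\beta)-H(\beta_0)\|\leqslant(e^\eta-1)\|H(\beta_0)\|=o_{\rm p}(d^{-1/2})$. □

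*Proof of Theorem* 1. For large $n$, Condition 5 gives $a\lambda_j\leqslant|\beta_{0j}|/2$ for all $j\leqslant k$. The $j$th penalty can then be smaller at $\beta$ than at $\beta_0$ only if $j\leqslant k$ and $|\beta_j-\beta_{0j}|\geqslant|\beta_{0j}|/2$. In that case the decrease is at most

$$(a+1)\lambda_j^2/2\leqslant2(a+1)(\lambda_j/\beta_{0j})^2(\beta_j-\beta_{0j})^2 .$$

The total decrease is therefore at most $o(1)\|\beta-\beta_0\|^2$. By Taylor's formula and Lemma A4(ii), uniformly on the sphere $\|\beta-\beta_0\|=K(d/n)^{1/2}$,

$$\tilde Q(\beta)-\tilde Q(\beta_0)\leqslant Kd^{1/2}\|U\|-K^2d\{C_2/2-o_{\rm p}(1)\}.$$

By Lemma A4(i), this is negative with probability arbitrarily close to one when $K$ and then $n$ are large. The maximum of $\tilde Q$ over the enclosed ball is then attained at an interior point. □

*Proof of Theorem* 2. Integrating the Hessian from $\beta_0$ to $\hat\beta$ and using Lemma A4(ii) gives

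$$n^{-1/2}\tilde\ell'(\hat\beta)=U-n^{1/2}I(\hat\beta-\beta_0)+o_{\rm p}(1),\tag{A5}$$

with the remainder measured in Euclidean norm. Thus both $\|\tilde\ell'(\hat\beta)\|/n$ and $\|\hat\beta-\beta_0\|$ are $O_{\rm p}\{(d/n)^{1/2}\}$, and with probability tending to one both are less than $\min_j\lambda_j$. We work on this event.

If $j>k$ and $\hat\beta_j\ne0$, then $|\hat\beta_j|<\lambda_j$, and stationarity in the $j$th coordinate forces $|\tilde\ell'(\hat\beta)_j|/n=\lambda_j$, a contradiction. Hence $\hat\beta_{\rm II}=0$.

If $j\leqslant k$, then $|\hat\beta_j|>a\lambda_j$ for large $n$ by Condition 5. The penalty is flat there, so $\tilde\ell'(\hat\beta)_j=0$. The first block of (A5) now reads

$$n^{1/2}I_{11}(\hat\beta_{\rm I}-\beta_{0,\rm I})=U_{\rm I}+o_{\rm p}(1).\tag{A6}$$

Multiply by $u^{\rm T}\Gamma_{11}^{-1/2}$, which has bounded norm, and apply Lemma A4(i) with $x^{\rm T}=(u^{\rm T}\Gamma_{11}^{-1/2},0)$. Since $B=0$ and $\Sigma=0$ for large $n$, this proves (2). □

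### *The counterexample*

The following construction is not used in proving the theorems.

*Proof of Proposition* 1. Let $n$ run through multiples of four. Take $\alpha=1/4$, $\tau=2$ and $\lambda_0(t)=1$, with censoring only at $\tau$. Let $d=k=\lceil\log^3n\rceil$, $\lambda_j=n^{-1/4}$ for $j=1,\ldots,d$, and $\beta_0=d^{-1}(\log n)\iota$, where $\iota$ is the vector of ones. Redefining $J_i$, put

$$Z_i(t)=\tfrac12(1-t)_+\zeta_i+J_i(t)\iota,\qquad J_i(t)=1(t_i<t\leqslant t_i+1/n).$$

Here $\zeta_i$ is a vector of independent symmetric signs, $t_i$ is independent of it and uniform on $(1,1+1/\delta)$, and $\delta=\gamma(nd)^{-1/2}$ for a small constant $\gamma>0$.

On $[0,1]$ the relative risk is at most $n^{1/2}$. It tends to one in every $L^p$, uniformly in $t$, because $E\exp(s\beta_0^{\rm T}\zeta_i)\leqslant\exp(s^2\|\beta_0\|^2/2)$ and $\|\beta_0\|\to0$. On $(1,2]$ it equals $n$ when $J_i=1$, which has probability at most $\delta/n$, and otherwise equals one. Hence $s^{(0)}(\beta_0,t)\to e^{-t}$ uniformly. Conditions 1–3 follow, with the neighbourhood $\sum_j|\beta_j-\beta_{0j}|<1$. Conditions 5 and 6 and (3) are immediate. Below, subscripts (1) and (2) denote the contributions of the two time intervals.

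On $[0,1]$, the quantity $\kappa$ is bounded and $v_i=w_i$ for large $n$. The bounds (A3) and (A4), which do not use Condition 4, apply to this interval with

$$\psi_i=\int_0^1z_i\,{\rm d}M_i-(4\xi_i-1)\int_0^1(w_iz_i)^\circ\,{\rm d}\mu .$$

Since $\sum_i(4\xi_i-1)=0$,

$$n^{-1}\sum_i{\rm var}(\psi_i)=\int_0^1G\,{\rm d}\mu+3\,{\rm var}\Big\{\int_0^1(w_1z_1)^\circ\,{\rm d}\mu\Big\}.$$

For unit vectors $x$ we have $E\{(x^{\rm T}\zeta_1)^4\}\leqslant3$. Also $E(w_1^4)\lesssim1$, and $E(w_1\mid\zeta_1)\to1$ in $L^2$, uniformly in $t\leqslant1$. By the Cauchy–Schwarz inequality, the last variance matrix has bounded norm, and $G$ differs from $(1-t)^2/4$ times the identity by $o(1)$ in norm. The eigenvalues of $I_{(1)}$ and ${\rm var}(U_{(1)})$ therefore lie eventually between positive constants that do not depend on $\gamma$.

On $(1,2]$, let $\nu=\sum_iJ_iY_i$ and let $F$ count the failures that occur while $\nu\geqslant1$. At such times $\pi=\overline{Jw}/\bar w\geqslant1/2$. The calculation in Lemma A2, now with $p\leqslant\delta$, gives $\|F\|_{L^2}\leqslant3n\delta$ for large $n$. Put $\tilde\pi=\overline{\rho Jw}/\overline{\rho w}$. Then

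$$U_{(2)}=n^{-1/2}W\iota,\qquad W=\sum_i\int_1^2(J_i-\tilde\pi)\,{\rm d}N_i,\qquad |W|\leqslant F,$$

so $\|U_{(2)}\|_{L^2}\leqslant3\gamma$. Similarly $\sup_\beta\|H_{(2)}(\beta)\|\leqslant dF/n$ and $\|I_{(2)}\|\leqslant3d\delta=o(d^{-1/2})$. For small $\gamma$, it follows that Condition 4, the bound $\|U\|=O_{\rm p}(d^{1/2})$ and the conclusion of Lemma A4(ii) all hold. So do the conclusion of Theorem 1 and (A6), whose proofs use nothing else from Lemma A4.

We now show that the score is biased, treating the subcohort as random again. The full-cohort score has mean zero, so $E(W)=nE\int_1^2(\pi-\tilde\pi)\,{\rm d}\hat\mu$. The total failure intensity is at most $n(\nu+1)$, and $E\{\nu(\nu-1)\}\leqslant\delta^2$. Hence

$$nE\int_1^2\nu\,1(\nu\geqslant2)\,{\rm d}\hat\mu\leqslant3n\delta^2=o(1).$$

Suppose that $\nu=1$, and let $i$ be the subject counted. If $i$ is a case, then $\tilde\pi=\pi$ on $\Omega$, because $\sum_j\rho_jY_j=\sum_jY_j$. If $i$ is a noncase, then $\pi-\tilde\pi\geqslant1/2-\xi_i$, and the right-hand side has mean $1/4$ given the cohort data. Therefore

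$$E(W)\geqslant\frac n4\sum_iE\int_1^2(1-\Delta_i)J_i\,{\rm d}\hat\mu-o(1)\gtrsim n\delta .$$

For the last step, subject $i$ is a noncase with $t_i<3/2$ with probability $\gtrsim\delta$. Given its data on that event, the expected number of other failures in its interval is $(n-1)\mu\{(t_i,t_i+1/n]\}\gtrsim1$.

Take $x=\iota/(\iota^{\rm T}\Gamma\iota)^{1/2}$. Since $\|E(U_{(1)})\|\to0$, the mean of $x^{\rm T}U$ is bounded away from zero for large $n$. Its second moment is bounded, so it is uniformly integrable and cannot converge to $N(0,1)$. By (A6), the left-hand side of (2) with $u=\Gamma^{1/2}x$ equals $x^{\rm T}U+o_{\rm p}(1)$. □
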